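# The Optimal Qudit Dimension and Kraus Rank for State Tracking with Quantum Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

A CPTP-SSM layer updates several density matrices in parallel through input-selected quantum channels. One head of qudit dimension $d=n$ and Kraus rank $r=n$ is known to emulate any automaton with $n$ states. We determine the optimal value of each parameter, allowing any number of heads. For exact emulation and $n\ge3$, the minimal pairs $(d,r)$ are precisely $(n,n)$ and $(n+1,n-1)$. If the hidden state may depend on the history and is decoded with a positive margin, then for $n\ge300$ the least dimension is $n$ and the least Kraus rank is $n-2$. Seven heads with an affine readout attain this rank. The matching lower bound holds at every width and dimension, for every continuous readout, and for arbitrarily small margins. As a consequence, no fixed number of Kraus operators lets quantum finite automata recognize all regular languages with an isolated cutpoint.

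## 1 Introduction

The ability of a state-space model (SSM) to follow a finite-state automaton depends on the transitions it admits (Merrill et al., 2024). PD-SSM reaches all automata in one layer through column-one-hot matrices (Terzić et al., 2025). CPTP-SSM reaches them through completely positive trace-preserving maps on density matrices (Anonymous, 2026). Its heads have two size parameters, the qudit dimension $d$ and the Kraus rank $r$. Proposition 1 of that work emulates every $n$-state automaton at $d=r=n$, without claiming that this budget is minimal.

Minimality matters because large heads are expensive, so CPTP-SSM is scaled mainly by adding small ones. A layer might spread the automaton state over many heads, keep it as a faint signal in a mixed state, or leave part of the computation to a nonlinear readout. The closest lower bounds on the number of Kraus operators concern quantum automata with zero error, and allowing error is known to save operators (Yılmaz et al., 2022; Kıyak & Say, 2023). An SSM reads its density matrices without measuring them, so those bounds do not apply to it.

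We determine how much these freedoms save in the worst case. Mixed encodings save one Kraus operator, and a vote among heads saves a second. Our main result is that, for $n\ge300$, nothing saves a third and nothing lowers the dimension below $n$. The proof shows that some head of any successful layer either exceeds $n$ in both parameters or contains $n$ mutually orthogonal subspaces that move with the automaton states.

## 2 Background

### 2.1 State Tracking on Finite States

Let $Q=\{1,\dots,n\}$. The *full automaton* $\mathcal A_n$ has state set $Q$, initial state $1$, and one symbol for every map $\sigma\colon Q\to Q$. We write $\delta(w)$ for its state after the word $w$. Each symbol of an $n$-state automaton acts as one of these maps. A budget $(d,r)$ therefore suffices for all $n$-state automata exactly when it suffices for $\mathcal A_n$.

### 2.2 Quantum Channels and CPTP-SSM Layers

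A channel of Kraus rank at most $r$ has the form $\Phi[\rho]=\sum_{\ell=1}^rK_\ell\rho K_\ell^\dagger$ with $\sum_\ell K_\ell^\dagger K_\ell=I$. We use two standard facts (Nielsen & Chuang, 2010). Channels do not increase the trace norm of Hermitian matrices, and for $\alpha,\beta\succeq0$,

$$\|\alpha-\beta\|_1=\operatorname{Tr}\alpha+\operatorname{Tr}\beta\iff\alpha\perp\beta,\tag{1}$$

where $\alpha\perp\beta$ means that the supports are orthogonal.

A *$(d,r)$-layer* consists of finitely many heads, each of dimension at most $d$. Every head has an initial density matrix and, for each symbol, a channel of Kraus rank at most $r$. The rank of a head is the largest Kraus rank among its channels. With one-hot inputs, CPTP-SSM realizes every such assignment (Anonymous, 2026, Appendices A.1–A.2).

We write the joint state after $w$ as a block-diagonal matrix $\rho(w)$. The joint update $\Phi_\sigma$ again has $r$ Kraus operators, the direct sums of those of the heads.

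## 3 Method

### 3.1 Exact, Linear, and Robust Tracking

The first notion is the one used by Anonymous (2026).

**Definition 1 (Exact realization).** *A layer realizes $\mathcal A_n$ exactly if there are pairwise distinct joint states $\rho_1,\dots,\rho_n$ with $\rho(w)=\rho_{\delta(w)}$ for every word $w$.*

In general the hidden state also depends on the history. Let $\mathcal R_a$ be the closure of $\{\rho(w):\delta(w)=a\}$.

**Definition 2 (Robust and linear tracking).** *A layer tracks $\mathcal A_n$ robustly if the sets $\mathcal R_a$ are pairwise disjoint. It tracks $\mathcal A_n$ linearly if their convex hulls are pairwise disjoint.*

Exact realization implies linear tracking, which implies robust tracking. If a continuous readout always ranks the true state first by a fixed positive margin, the layer tracks robustly. If that readout is affine, the layer tracks linearly. Some such condition is needed, since with unlimited precision generic rotations store the whole input in one qubit.

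| Requirement | Previously sufficient $(d,r)$ | Sufficient $(d,r)$ proved here | Necessary at any width |
|---|---|---|---|
| Exact, $n\ge3$ | $(n,n)$ | $(n+1,\,n-1)$ | $d\ge n$ and $r\ge n-1$, not both with equality |
| Linear, $n\ge14$ | $(n,n)$ | $(n,\,n-1)$ and $(2n,\,n-2)$ | $r\ge n-2$ |
| Robust, $n\ge300$ | $(n,n)$ | $(n,\,n-1)$ and $(2n,\,n-2)$ | $d\ge n$ and $r\ge n-2$ |

Table 1: **Budgets for all $n$-state automata.** The previous bound is Proposition 1 of Anonymous (2026).

### 3.2 Voting Heads

A map $F$ on a finite set whose fibers have size at most $r$ is implemented on basis states by $r$ Kraus operators. Split the set into parts $X_1,\dots,X_r$ on which $F$ is injective, and take

$$K_\ell=\sum_{x\in X_\ell}|F(x)\rangle\langle x|.\tag{2}$$

Only symbols with at most two values have a fiber larger than $n-2$. Our heads divert a few states out of these fibers. Different heads divert different states, so the resulting errors stay in a minority at every length. All proofs appear in Appendix A.

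**Proposition 1 (Voting).** *The automaton $\mathcal A_n$ is tracked linearly by five heads with $(d,r)=(n,n-1)$ if $n\ge5$, and by seven heads with $(d,r)=(2n,n-2)$ if $n\ge14$. In both layers an affine readout gives the true state a score of at least $3$ and every other state a score of at most $2$.*

### 3.3 Optimal Dimension and Rank

For exact realization we obtain the whole feasible region.

**Theorem 1 (Exact realization).** *Let $n\ge3$. Some $(d,r)$-layer realizes $\mathcal A_n$ exactly if and only if either $d\ge n$ and $r\ge n$, or $d\ge n+1$ and $r\ge n-1$.*

The next bounds allow history-dependent states and also hold for small automata.

**Proposition 2 (Bounds for every size).** *Let $n\ge3$. A layer that tracks $\mathcal A_n$ linearly has a head of rank at least $n-2$. A layer that tracks it robustly has a head whose dimension and rank are both at least $\lfloor n/2\rfloor$.*

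In particular, no number of qubit heads in one layer robustly tracks all six-state automata. Our main theorem gives the sharp values for large $n$.

**Theorem 2 (Robust tracking).** *Let $n\ge300$. Every layer that tracks $\mathcal A_n$ robustly has a head of dimension at least $n$ and rank at least $n-2$. Hence, by Proposition 1, the least sufficient dimension is exactly $n$ and the least sufficient Kraus rank is exactly $n-2$.*

The dimension bound already holds for an automaton with three symbols, and the rank bound for one with $O(n^4)$ symbols (Appendix A.6).

A quantum finite automaton is a single head with an acceptance probability $\operatorname{Tr}E\rho(w)$, where $0\preceq E\preceq I$. It recognizes a language with an isolated cutpoint if, for some $\lambda$ and $\varepsilon>0$, this probability is at least $\lambda+\varepsilon$ on the language and at most $\lambda-\varepsilon$ off it.

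**Corollary 1 (Rank hierarchy).** *For $n\ge14$, the least rank of a quantum finite automaton that recognizes $\{w:\delta(w)=1\}$ with an isolated cutpoint is $n-2$. Thus rank $r+1$ recognizes strictly more languages than rank $r$ for every $r\ge11$.*

## 4 Conclusion

We replaced the sufficient budget $d=r=n$ for automaton emulation by optimal values. Exact emulation needs Kraus rank $n-1$, robust tracking needs $n-2$, and both need dimension $n$. Within one layer, additional heads and nonlinear readouts cannot replace a large head.

**Limitations and future work.** The results concern one layer whose channels depend on the current symbol, and they require correctness at all lengths. The threshold $300$ comes from a counting estimate and is not optimized. Theorem 2 minimizes the two parameters separately. For $n\le d<2n$ it leaves the optimal robust rank at either $n-2$ or $n-1$.

## A Proofs and Additional Results

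### A.1 Invariant Families of Subspaces

A *system* is a finite-dimensional Hilbert space with operators $L_{\sigma,1},\dots,L_{\sigma,R}$ for each symbol $\sigma$, such that

$$\langle x,y\rangle=\sum_\ell\langle L_{\sigma,\ell}x,L_{\sigma,\ell}y\rangle.\tag{3}$$

We write $L_\ell$ when the symbol is understood. By (3), the map $x\mapsto(L_\ell x)_\ell$ is injective, and non-orthogonal vectors have non-orthogonal images under some $L_\ell$. A head is a system $\mathcal H$, and conjugating its operators entrywise gives a system $\overline{\mathcal H}$. A tensor product of systems is a system with operators $L_{\sigma,\ell}\otimes L'_{\sigma,\ell'}$.

A *$k$-tuple* $p$ always consists of $k$ distinct states. A map $\sigma$ *preserves* $p$ if the entries of $\sigma p$ are again distinct. A *$k$-family* $U$ assigns a subspace $U_p$ to each $k$-tuple so that

$$L_{\sigma,\ell}U_p\subseteq U_{\sigma p}\quad\text{whenever $\sigma$ preserves $p$.}$$

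Sums and intersections of families are families. Permutations act transitively on tuples, so a nonzero family is nonzero at every tuple. A minimal nonzero family is called *simple*, and every nonzero family contains one.

Superscripts select coordinates. For example, if $S$ is a 3-family, then $S^{423}$ is the 4-family $p\mapsto S_{(p_4,p_2,p_3)}$. In general $S^\pi_p=S_{p\circ\pi}$ for an injection $\pi$ of index sets.

A *line in direction $j$* consists of all tuples that agree with a given one outside coordinate $j$. A family $U$ *resolves* $j$ if the sum of the spaces $U_p$ along every such line is direct. This property passes to subfamilies and to the tensor product of $U$ with a whole system. It also implies that $U^\pi$ resolves $\pi(j)$.

**Lemma 1 (Counting).** *Suppose a nonzero $k$-family $U$ resolves $s$ coordinates, in a system of dimension $D$ with $R$ operators per symbol. Then $\min(D,R)\ge m_1\cdots m_s$ for all positive integers with $m_1+\dots+m_s\le n-k+s$.*

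*Proof.* Fix the other $k-s$ coordinates. Among the remaining states choose disjoint blocks $I_1,\dots,I_s$ of sizes $m_1,\dots,m_s$. They define a grid $G\cong I_1\times\dots\times I_s$ of tuples.

The sum of the $U_p$ over $G$ is direct. Indeed, suppose $\sum_{p\in G}x_p=0$ with $x_p\in U_p$. Apply a symbol that collapses each of $I_2,\dots,I_s$ to one of its points and fixes all other states. This maps $G$ into a line. Directness on that line and (3) show that the partial sum for each fixed element of $I_1$ vanishes. Repeating the argument within each partial sum for $I_2,\dots,I_s$ gives $x_p=0$ for all $p$. Hence $D\ge|G|$.

Choose $p\in G$ with $\dim U_p$ least, and collapse every block to the corresponding entry of $p$. For this symbol, $x\mapsto(L_\ell x)_\ell$ injects $\bigoplus_{q\in G}U_q$ into $U_p^{\oplus R}$. Hence $R\ge|G|$. □

An *embedding* $\theta\colon T\to U$ of $k$-families consists of injective linear maps $\theta_p\colon T_p\to U_p$ with $\theta_{\sigma p}L_\ell=L_\ell\theta_p$ whenever $\sigma$ preserves $p$.

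If $T$ embeds in $U$ and $U$ resolves $j$, then $T$ resolves $j$. To see this, suppose $\sum_px_p=0$ along a line, and apply a symbol that collapses the line to one tuple. Then $L_\ell\sum_p\theta_px_p=\theta L_\ell\sum_px_p=0$ for all $\ell$. So $\sum_p\theta_px_p=0$, and every $x_p$ vanishes.

The next lemma adapts the equivalence of non-orthogonal minimal invariant subspaces of a quantum evolution (Baumgartner & Narnhofer, 2012; Carbone & Pautrat, 2015).

**Lemma 2 (Overlap).** *Let $U,U'$ be $k$-families in one system, with $U_p\not\perp U'_p$ for some $p$. Then some simple family $T\subseteq U$ has an embedding $\theta\colon T\to U'$, where $\theta_p$ is orthogonal projection onto $U'_p$. Moreover, there is $c>0$ such that*

$$\langle x,\theta_qy\rangle=c^2\langle x,y\rangle\qquad(x\in T_p,\ y\in T_q)\tag{4}$$

*whenever $p$ and $q$ differ in at most one coordinate.*

*Proof.* Let $\Pi_p$ project onto $U'_p$. Let $c>0$ be the maximum of $\|\Pi_px\|$ over all $p$ and all unit vectors $x\in U_p$. Put $T_p=\{x\in U_p:\|\Pi_px\|=c\|x\|\}$. This is the $c^2$-eigenspace of the compression of $\Pi_p$ to $U_p$, which gives (4) for $p=q$.

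Let $x\in T_p$, let $y=\Pi_px$, and let $\sigma$ preserve $p$. We have $L_\ell y\in U'_{\sigma p}$ and $\langle x,y\rangle=\|y\|^2=c^2\|x\|^2$. Expanding and using (3) gives

$$\sum_\ell\|\Pi_{\sigma p}L_\ell x-L_\ell y\|^2=\sum_\ell\left(\|\Pi_{\sigma p}L_\ell x\|^2-c^2\|L_\ell x\|^2\right).$$

Every term on the right is nonpositive, so all terms on both sides vanish. Thus $T$ is a nonzero family and the projections embed it in $U'$.

If $p,q$ differ in one coordinate, some symbol maps both to $p$. Applying (3) for that symbol reduces (4) to the case $p=q$. Finally, replace $T$ by a simple subfamily. □

Let $N$ be a family, and let $P_p$ project onto $N_p^\perp$. If $\sigma$ preserves $p$, then $P_{\sigma p}L_\ell=P_{\sigma p}L_\ell P_p$. Therefore

$$\sum_\ell\|P_{\sigma p}L_\ell x\|^2\le\|P_px\|^2,\tag{5}$$

with equality exactly when $P_{\sigma p}L_\ell x=L_\ell P_px$ for all $\ell$.

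**Lemma 3 (Splitting).** *Let $\Omega$ be a nonempty set of pairs $(\omega,p)$ with $\omega\succeq0$. Suppose it is closed under $(\omega,p)\mapsto(\sum_\ell L_\ell\omega L_\ell^\dagger,\sigma p)$ for all $\sigma$ that preserve $p$. Let $U_p$ be the span of the supports of the matrices paired with $p$. If $\operatorname{Tr}P_p\omega$ is a positive constant on $\Omega$, there is a nonzero family $W\subseteq U$ with $W\cap N=0$.*

*Proof.* Closure of $\Omega$ makes $U$ a family. Constancy forces equality in (5) for every eigenvector of $\omega$ with positive eigenvalue. By linearity, $P_{\sigma p}L_\ell=L_\ell P_p$ on $U_p$. Hence $U'_p=P_pU_p$ is a family. It is orthogonal to $N$, and it is not orthogonal to $U$ because the constant is positive. Lemma 2 gives a nonzero $W\subseteq U$ on which projection onto $U'$ is injective. That projection annihilates $N$. □

**Lemma 4 (Isolation).** *Let $V$ be a 2-family and $W\subseteq V^{12}$ a 3-family. If $W\cap V^{32}=0$, then $W$ resolves $1$. If $W\cap V^{13}=0$, then $W$ resolves $2$.*

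*Proof.* Suppose $\sum_ax_a=0$ with $x_a\in W_{(a,b,c)}$. Fix $a$, and apply the symbol that fixes $a,b$ and sends all other states to $c$. For $a'\ne a$ we get $L_\ell x_{a'}\in V_{(c,b)}$. Hence $L_\ell x_a\in W_{(a,b,c)}\cap V_{(c,b)}=0$ for all $\ell$, and $x_a=0$. The second claim is symmetric. □

### A.2 Proof of Proposition 1

All heads move among basis states according to (2). Let $x$ denote the true automaton state.

*Five heads.* Head $j\in\{1,\dots,5\}$ has basis $Q$ and starts at $1$. A nonconstant symbol acts as itself. For the constant symbol with value $a$, fix a state $a^*\ne a$ common to all heads. Head $j$ sends $j$ to $a^*$ and every other state to $a$. All fibers have size at most $n-1$.

We claim that at least three heads are always at $x$, and that the remaining heads share one state $y$. Nonconstant symbols preserve this property. A constant symbol diverts head $j$ only if that head is at $j$, which requires $j\in\{x,y\}$. So at most two heads are diverted, and the claim follows. The score of $q$ is the number of heads at $q$, which is a sum of diagonal entries.

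*Seven heads.* Head $j\in\{1,\dots,7\}$ has basis $\{+,-\}\times Q$ and starts at $(+,1)$. Put $J_j=\{2j-1,2j\}$. A symbol with at least three values acts by $(s,q)\mapsto(s,\sigma q)$, with fibers of size at most $n-2$.

For any other symbol, fix a two-element set containing its image, and let $a\mapsto a^*$ exchange the two elements. Define the *guess* of $(+,q)$ to be $\sigma q$, and that of $(-,q)$ to be $(\sigma q)^*$. In head $j$, a state $(s,q)$ with guess $g$ moves to

$$(+,g)\quad\text{if }q\notin J_j,\qquad\qquad(-,g^*)\quad\text{if }q\in J_j.$$

The two states over each $q$ have opposite guesses. The nonempty fibers therefore have sizes $n-2$ and $2$.

We maintain a state $y$, possibly equal to $x$, and label each head right or wrong so that:

1. Right heads are at $(+,x)$ or $(-,y)$, and wrong heads are at $(+,y)$ or $(-,x)$.
2. At most two heads are wrong, and at most two have sign $-$.

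Initially $y=x$ and all heads are right. For a symbol with at least three values, replace $y$ by $\sigma y$ and keep the labels.

For any other symbol, put $x'=\sigma x$ and $y'=(x')^*$, and call a head right if it guessed $x'$. Property 1 then holds by construction. Head $j$ receives sign $-$ only if $J_j$ meets $\{x,y\}$, which happens for at most two heads. If $\sigma x\ne\sigma y$, every previously right head guesses $x'$. If $\sigma x=\sigma y$, every head that had sign $+$ guesses $x'$. In either case at most two heads are wrong.

Thus at least three heads are at $(+,x)$, and at most two are at $(+,q)$ for any $q\ne x$. The score of $q$ is the number of heads at $(+,q)$. □

### A.3 Proof of Theorem 1

*Sufficiency.* Equation (2) gives the known pair $(n,n)$. For $(n+1,n-1)$, add a basis state $|0\rangle$ and encode

$$\rho_q=\tfrac12\left(|q\rangle\langle q|+|0\rangle\langle0|\right).$$

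Extend each nonconstant symbol by $0\mapsto0$ and apply (2) with $r=n-1$.

For the constant symbol with value $a$, consider the vectors

$$\tfrac1{\sqrt2}\left(|a\rangle|\ell\rangle\pm|0\rangle|\ell+1\rangle\right)\in\mathbb C^{n+1}\otimes\mathbb C^r,\qquad\ell\in\mathbb Z_r.$$

As in superdense coding (Bennett & Wiesner, 1992), they are orthonormal and share one reduced state, here $\rho_a$. There are $2r\ge n+1$ of them. Map the basis of $\mathbb C^{n+1}$ to distinct vectors in this list, and trace out the second factor. The resulting channel has $r$ Kraus operators. It sends every basis state, and hence every $\rho_q$, to $\rho_a$.

*Necessity.* Restrict an exact realization to a head on which $\rho_1\ne\rho_2$. Let $B_a$ be the support of $\rho_a$, so that $K_{\sigma,\ell}B_a\subseteq B_{\sigma a}$ for every symbol. Take

$$N_{(a,b)}=B_b,\qquad\Omega=\{(\rho_a,(a,b)):a\ne b\}.$$

By (5) and transitivity of permutations, $\operatorname{Tr}P_{(a,b)}\rho_a$ is constant on $\Omega$.

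Suppose this constant is zero. Then all supports coincide, so the relative entropy $h(\rho)=\operatorname{Tr}\rho(\log\rho-\log\rho_3)$ is finite and strictly convex on states with that support. It does not increase under a channel that fixes $\rho_3$ (Lindblad, 1975). The transposition of $1$ and $2$ gives $h(\rho_1)=h(\rho_2)$. The symbol that sends $2$ to $1$ and fixes the rest then gives

$$h(\rho_1)\le h\left(\tfrac12(\rho_1+\rho_2)\right)<h(\rho_1),$$

a contradiction.

Lemma 3 now gives a nonzero 2-family with $W_{(a,b)}\subseteq B_a$ and $W_{(a,b)}\cap B_b=0$. For each $b$, the sum

$$B_b+\sum_{a\ne b}W_{(a,b)}\tag{6}$$

is direct. Indeed, given a vanishing sum with terms $x_a\in W_{(a,b)}$ and a term in $B_b$, apply the symbol that fixes $a$ and sends all other states to $b$. Then $K_\ell x_a\in W_{(a,b)}\cap B_b=0$, so $x_a=0$.

Hence $d\ge n$. Also $W$ resolves $1$, so Lemma 1 gives $r\ge n-1$. If $d=n$, then (6) is the whole space and $\dim B_b=1$. Every Kraus operator of the constant symbol $b$ then has range in $B_b$, and (3) forces $r\ge n$. □

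### A.4 Proof of Proposition 2

*Linear tracking.* We work in the direct sum of the heads. Let $C_a$ be the convex hull of $\mathcal R_a$. These sets are compact, nonempty, and disjoint, with $\Phi_\sigma C_a\subseteq C_{\sigma a}$.

For $a\ne b$, let $Z_{ab}$ be the convex set of elements of least trace norm in $C_a-C_b$. The least norm is positive. By contractivity and transitivity of permutations, it is independent of the pair. Thus $\Phi_\sigma Z_{ab}\subseteq Z_{\sigma a,\sigma b}$ whenever $\sigma a\ne\sigma b$.

Write $z=z_+-z_-$ for the decomposition into positive and negative parts. By (1), these channels send $z_+$ to the positive part of $\Phi_\sigma z$. Consequently

$$A_{(a,b)}=\sum_{z\in Z_{ab}}\operatorname{supp}z_+$$

is a 2-family. It is nonzero because each $z$ is nonzero and traceless.

For $z,z'\in Z_{ab}$, convexity gives $\|z+z'\|_1=\|z\|_1+\|z'\|_1$, so $z_+\perp z'_-$ by (1). Since $Z_{ba}=-Z_{ab}$, we obtain $A_{(a,b)}\perp A_{(b,a)}$. For distinct $a,b,c$, a symbol with $a,b\mapsto1$ and $c\mapsto2$ now shows through (3) that $A_{(a,c)}\perp A_{(c,b)}$.

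Take a simple 3-family $S\subseteq A^{12}$. It cannot lie in both of the orthogonal families $A^{13}$ and $A^{32}$. By simplicity it meets one of them in zero. It therefore resolves a coordinate by Lemma 4, and Lemma 1 gives $r\ge n-2$.

*Robust tracking.* The convex hulls may now intersect, so we follow pairs of hidden states.

**Lemma 5 (Two coordinates).** *If $n\ge3$ and a layer tracks $\mathcal A_n$ robustly, then for some head $\mathcal H$ there is a nonzero 3-family in $\mathcal H\otimes\overline{\mathcal H}$ that resolves $1$ and $2$.*

*Proof.* **A compact monoid.** Each word determines a channel on every head and a map on $Q$. Let $M$ be the closure of the set of these data, with the discrete topology on maps. It is a compact monoid under composition, where the right factor acts first.

Each $v\in M$ maps $\mathcal R_a$ into $\mathcal R_{va}$. Since these sets are nonempty and disjoint, *the channels of an element determine its map on $Q$*.

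Every compact Hausdorff topological semigroup $M'$ has an idempotent $e$ for which $eM'e$ is a group (Numakura, 1952). Apply this to the closed submonoid $M_k$ that fixes each of $1,\dots,k$, obtaining $e_k$ for $k=2,3$. Then

$$v\in M\text{ preserves }(1,\dots,k)\quad\Longrightarrow\quad v'v\,e_k=e_k\text{ for some }v'\in M.\tag{7}$$

Indeed, choose a symbol $\sigma$ with $\sigma v\in M_k$ and invert $e_k\sigma ve_k$ in the group $e_kM_ke_k$.

**A head that loses information.** Take a symbol $\tau$ with $1,2\mapsto1$ and $3\mapsto2$. Put $g=e_2\tau$ and $u=ge_3e_2$. On each head, $u$ maps the real space of Hermitian matrices fixed by $e_2$ into itself.

Suppose $u$ is a trace-norm isometry on all these spaces. Their isometry groups are compact, so some sequence of positive powers $u^{m_i}$ tends to the identity on all of them. Since $u=ue_2$, a limit point of these powers has the same channels as $e_2$. It merges $1$ and $2$, whereas $e_2$ does not. This is impossible.

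Hence some head $\mathcal H$ has a Hermitian matrix $z=e_2z$ with $\|ge_3z\|_1<\|z\|_1$. On this head put $\alpha=e_3z_+$ and $\beta=e_3z_-$. If $v$ preserves $(1,2)$, then (7) for $k=2$, applied to $ve_3$, and contractivity give $\|ve_3z\|_1=\|z\|_1$. By (1),

$$v\alpha\perp v\beta\ \text{ for every $v\in M$ that preserves }(1,2),\qquad g\alpha\not\perp g\beta.\tag{8}$$

**The family.** Let $V_{(a,b)}\subseteq\mathcal H\otimes\overline{\mathcal H}$ be spanned by the vectors $x\otimes\bar y$ such that $v(xx^\dagger)\perp v(yy^\dagger)$ for every $v\in M$ that preserves $(a,b)$. This is a 2-family because $K_\ell xx^\dagger K_\ell^\dagger\preceq\Phi_\sigma[xx^\dagger]$. Put $N=V^{13}+V^{32}$ and $o=(1,2,3)$.

By (8), the support of $\alpha\otimes\bar\beta$ lies in $V_{(1,2)}$. It does not lie in $N_o$. To see this, let $G_i$ be Kraus operators of $g$ and consider the linear functionals

$$x\otimes\bar y\mapsto y^\dagger G_j^\dagger G_ix.$$

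They all vanish on $N_o$, since $g$ preserves $(1,3)$ and $(3,2)$. By (8), they do not all vanish on the support of $\alpha\otimes\bar\beta$.

Now let

$$\Omega=\{(v\alpha\otimes\overline{v\beta},\ vo):v\in M\text{ preserves }o\},\qquad\mu(v)=\operatorname{Tr}P_{vo}\,(v\alpha\otimes\overline{v\beta}).$$

We have shown that $\mu(\mathrm{id})>0$. By (5) and continuity, $\mu(v'v)\le\mu(v)$ whenever $v'v$ preserves $o$. For $v$ preserving $o$, choose $v'$ by (7) with $k=3$. Since $e_3$ fixes $\alpha$, $\beta$, and $o$,

$$\mu(\mathrm{id})=\mu(v'v)\le\mu(v)\le\mu(\mathrm{id}).$$

So $\mu$ is a positive constant. Lemma 3 gives a nonzero family $W\subseteq V^{12}$ with $W\cap N=0$. By Lemma 4 it resolves $1$ and $2$. □

If this head has dimension $d$ and rank $r$, Lemma 1 gives

$$\min(d,r)^2\ge\left\lfloor\tfrac{n-1}2\right\rfloor\left\lceil\tfrac{n-1}2\right\rceil.$$

Hence $\min(d,r)\ge\lfloor n/2\rfloor$, which completes the proof of Proposition 2. □

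### A.5 Proof of Theorem 2

Let $\mathcal H$ be the head from Lemma 5, with dimension $d$ and rank $r$. If both exceed $n$, there is nothing to prove. Assume $\min(d,r)\le n$. All families below have at most six coordinates.

*A bound on resolved coordinates.* For $j\in\{1,2,3\}$,

$$\text{no nonzero family in }\mathcal H\otimes\overline{\mathcal H}^{\,\otimes(j-1)}\text{ resolves }j+1\text{ coordinates.}\tag{9}$$

Otherwise Lemma 1, with $s=j+1$ and blocks of size $\lfloor(n-6+s)/s\rfloor$, would give $n^{s-1}\ge((n-5)/s)^s$. This fails for $s\le4$ and $n\ge300$, because

$$n(1-5/n)^s\ge300\,(59/60)^4>256\ge s^s.$$

*Links.* A family $T$ in $\mathcal H$ has the *link* $\{i,j\}$, where $i\ne j$, if some nonzero subfamily of $T\otimes\overline{\mathcal H}$ resolves both $i$ and $j$. We call that subfamily a witness.

For a family $W$ in $\mathcal H\otimes\overline{\mathcal H}$, define its *left support* $A$ by letting $A_p$ be the least subspace with $W_p\subseteq A_p\otimes\overline{\mathcal H}$. It is a family, since

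$$K_\ell\otimes I=\sum_m(I\otimes\overline K_m^{\,\dagger})(K_\ell\otimes\overline K_m).$$

Suppose $W$ resolves $i,j$, and a nonzero family $T$ has an embedding $\theta$ into $A$. Then $\theta T\otimes\overline{\mathcal H}$ is not orthogonal to $W$. By Lemma 2 it has a nonzero subfamily that embeds in $W$. Pulling this subfamily back through $\theta\otimes I$ shows that $T$ has the link $\{i,j\}$.

In particular, Lemma 5 gives a simple 3-family $S$ in $\mathcal H$ with the link $\{1,2\}$. We need three properties of links.

**(a)** *If a simple family $S$ has the link $\{i,j\}$ and a nonzero $T$ embeds in $S^\pi$, then $T$ has the link $\{\pi(i),\pi(j)\}$.* By simplicity, a witness $W$ has left support $S$. Apply the preceding argument to $W^\pi$.

**(b)** *Every link of $T$ contains every coordinate that $T$ resolves.* Otherwise its witness would resolve three coordinates, contrary to (9).

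**(c)** *Any two links of a simple family $T$ intersect.* Let $W,W'$ be witnesses. In $\mathcal H\otimes\overline{\mathcal H}\otimes\overline{\mathcal H}$, form one family by placing $W$ on factors 1 and 2. Form another by placing $W'$ on factors 1 and 3. In each case take the whole space on the remaining factor.

Write $\Pi_X$ for the projector onto $X$. At a tuple $p$, the trace of the product of the projectors onto these two families is

$$\operatorname{Tr}\left[(\operatorname{Tr}_2\Pi_{W_p})(\operatorname{Tr}_2\Pi_{W'_p})\right].$$

This is positive because both partial traces are positive semidefinite with support $T_p$. Lemma 2 thus gives a nonzero family that resolves every coordinate in either link. By (9), the links cannot be disjoint.

*A second link.* By (9), $S$ does not resolve both $1$ and $2$. After exchanging these coordinates if necessary, assume that it does not resolve $1$. Then two of its spaces on a line in direction $1$ are non-orthogonal. Equivalently, the 4-families $S^{123}$ and $S^{423}$ are non-orthogonal at some tuple.

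Lemma 2 gives a simple $T\subseteq S^{123}$ and an embedding $\theta\colon T\to S^{423}$. By (a), $T$ has the link $\{1,2\}$. By (b), it does not resolve $3$. So there are five distinct states $a,b,c,a',c'$ and non-orthogonal vectors

$$x\in T_{(a,b,c,a')},\qquad y\in T_{(a,b,c',a')}.$$

Equation (4) gives $\langle x,\theta y\rangle\ne0$, and hence $S_{(a,b,c)}\not\perp S_{(a',b,c')}$.

Apply the symbol that sends $a'\mapsto c$ and $c'\mapsto a$ and fixes all other states. It preserves both triples, so $S_{(a,b,c)}\not\perp S_{(c,b,a)}$. By Lemma 2 and simplicity, $S$ embeds in $S^{321}$. By (a), $S$ has the link $\{2,3\}$ as well as $\{1,2\}$.

*Orthogonality.* We claim that

$$S_p\perp S_q\qquad\text{whenever }p_2\ne q_2.\tag{10}$$

Suppose a pair $p,q$ violates this. List the at most six states that occur in $p$ or $q$ as a tuple $t$, and write $p=t\circ\pi$ and $q=t\circ\pi'$. Lemma 2 gives a simple family that embeds in both $S^\pi$ and $S^{\pi'}$. Naming its coordinates by the entries of $t$, property (a) gives it the links

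$$\{p_2,p_1\},\quad\{p_2,p_3\},\quad\{q_2,q_1\},\quad\{q_2,q_3\}.$$

They intersect pairwise by (c).

Choose $i\in\{1,3\}$ with $q_2\notin\{p_2,p_i\}$. Both links at $q_2$ meet $\{p_2,p_i\}$, so $\{q_1,q_3\}=\{p_2,p_i\}$. The link $\{q_2,p_i\}$ must then meet $\{p_2,p_{4-i}\}$, so $q_2=p_{4-i}$. Thus, in every violating pair, $q$ is a rearrangement of $p$, and one of the four links is $\{p_1,p_3\}$.

Distinct triples on a line are not rearrangements of each other. Therefore (10) holds on every line in direction $2$, and $S$ resolves $2$.

If a violating pair existed, we could take $t=p$. The simple family above would then be $S$ itself, so $S$ would have the link $\{1,3\}$. This contradicts (b) and proves (10).

*Dimension and rank.* Choosing one triple for each value of $p_2$ gives $n$ nonzero orthogonal subspaces, so $d\ge n$. Since $S$ resolves $2$, Lemma 1 with $k=3$ and $s=1$ gives $r\ge n-2$. □

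### A.6 Quantum Automata and Smaller Alphabets

*Proof of Corollary 1.* Take the direct sum of the seven heads of Proposition 1, each with weight $1/7$, and accept on their states $(+,1)$. This automaton has rank at most $n-2$. It accepts with probability at least $3/7$ on the language and at most $2/7$ off it.

Conversely, take any recognizer with an isolated cutpoint. For $a\ne b$, choose a symbol with $\sigma a=1$ and $\sigma b=2$. The functional $\rho\mapsto\operatorname{Tr}E\Phi_\sigma[\rho]$ strictly separates the convex hulls of $\mathcal R_a$ and $\mathcal R_b$. The recognizer therefore tracks $\mathcal A_n$ linearly, and Proposition 2 applies. □

**Smaller alphabets.** Suppose a subalphabet generates all maps on $Q$. A robust layer for it extends to $\mathcal A_n$ by assigning to each missing symbol the channels of a word with the same map. This does not change the dimension. A cycle, a transposition, and a merge generate all maps, so the dimension bounds hold with three symbols.

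In Theorem 2, the number of Kraus operators enters only through the collapsing symbols in the last paragraph of the proof of Lemma 1. Fix one grid for each of the boundedly many choices of tuple length, resolved coordinates, and block sizes used above. Each grid needs at most $n^4$ symbols. These symbols and the three generators form an alphabet of size $O(n^4)$ on which Theorem 2 still holds.

## B Related Work

**State tracking in state-space models.** Anonymous (2026) introduces the layer studied here and proves the sufficient budget $(n,n)$. That work also excludes exact encodings of $S_5$ by independent qubit heads. Rochau (2026) characterizes the block sizes and depths with which continuous linear-recurrent stacks decide finite groups. Our notion of robust tracking follows the same principle of a uniform margin on the closure of the reachable states. Groups need only Kraus rank one, so the rank bounds here come from the interaction of permutations with merges.

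**Kraus operators in quantum automata.** General one-way quantum automata recognize exactly the regular languages with bounded error (Li et al., 2012). Packing arguments bound their dimension in terms of the isolation gap (Li & Qiu, 2015). The closest work is that of Yılmaz et al. (2022) and Kıyak & Say (2023), who treat the number of operation elements as an energy cost. They relate it to the number of equally labeled incoming transitions, prove lower bounds at zero error, and exhibit languages for which error lowers the cost. Construction (2) and the final count in Lemma 1 follow that relation. The contribution here is to derive the required independent subspaces when the reachable states are merely a positive distance apart.

**Invariant subspaces of channels.** Baumgartner & Narnhofer (2012) and Carbone & Pautrat (2015) describe the minimal invariant subspaces of a single quantum evolution. Lemmas 2 and 3 carry related arguments over to subspaces indexed by tuples of automaton states. The orthogonality test through the products $G_j^\dagger G_i$ in Lemma 5 is the one underlying noncommutative confusability graphs (Duan et al., 2013).
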